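\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\dR}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}

\title{Markov games with frequent actions, incomplete information\\
and controlled mixing on several time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite zero-sum games with observed actions in which each player privately watches his own Markov chain. Both players control both chains, which move independently given the actions. Transitions occur on any finite number of time scales, ranging from that of a single stage to that of discounting. We assume that the fast transitions preserve a fixed hierarchy of classes, inside which they are irreducible (and aperiodic on the fastest scale) uniformly in the actions. We prove that the value converges as the stage duration vanishes. The limit is the unique concave--convex viscosity solution of a Hamilton--Jacobi equation, whose Hamiltonian is computed one scale at a time. With one informed player and uncontrolled transitions, it is also the value of an optimization problem over belief processes. The limit theorems of Cardaliaguet, Rainer, Rosenberg and Vieille correspond to the case with no fast transitions.
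\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A15, 60J10, 49L25

\section{Introduction}

A player who uses his private information in a dynamic game runs the risk of disclosing it. How much this costs him depends on how long the information remains relevant. For zero-sum games in which a privately observed state follows a Markov chain, two regimes have been studied.

In the first, the transition matrix is fixed while the weight of each stage vanishes. Renault (2006) treats the case of one informed player, Neyman (2008) allows for imperfect monitoring, and Gensbittel and Renault (2015) deal with two informed players. The only lasting information is the recurrence class of the chain. It is handled as the fixed state is in Aumann and Maschler (1995) and in Mertens and Zamir (1971). A limit value still exists when a fully informed player controls the transitions alone (Renault (2012)). It may fail to exist when both players control them, even with a single informed player (Ziliotto (2016)).

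The second regime was introduced by Cardaliaguet, Rainer, Rosenberg and Vieille (2016), henceforth CRRV. Stages last $1/n$, the discount rate is fixed, and the state changes with a probability of order $1/n$ per stage. Their main theorem, for one informed player and an uncontrolled chain, asserts that the values converge. It describes the limit by an optimization problem over belief processes and by a Hamilton--Jacobi equation with an obstacle. They extend the second description to controlled transitions, and to two informed players each of whom controls his own chain. Subsequently, Gensbittel (2016) added a public diffusion signal, Gensbittel (2019) solved the one-sided game directly in continuous time, and Ashkenazi-Golan, Rainer and Solan (2020) gave an algorithm for two states. Games with short stages and symmetric information are studied by Neyman (2013), Sorin (2018) and Novikov (2025). In these papers the jump rates of the chain stay bounded as the stages get shorter.

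In the present paper, jump rates may be unbounded. The state can have components that change at every stage, components that change at the pace of discounting, and any finite number of components in between. Both players may be informed, and both may control the transitions of both chains on every scale. In view of Ziliotto's example, the fast transitions cannot be arbitrary. We assume that they preserve a hierarchy of classes which does not depend on the actions, and that they mix inside these classes whatever the players do. No such assumption is made on the slowest transitions.

Under these assumptions we prove that the value converges. The limit solves an equation of the type found by CRRV, set on the beliefs over the slowest classes. The one-shot game that defines their Hamiltonian is replaced by a long-run game in which the players may use their fast information freely, provided that they conceal their class. The value of this game is obtained by a recursion over the time scales, each step of which is again an equation of the same type. The three limit theorems of CRRV are special cases. Two examples show that the fast scales have a real effect on the limit.

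Several ingredients come from earlier work. Games that are nonrevealing with respect to recurrence classes are due to Renault (2006) and Gensbittel and Renault (2015), for fixed uncontrolled chains. The equation, and the use of strictly concave test functions to rule out revelation, are taken from CRRV. Hierarchies of classes are classical for perturbed Markov chains (Coderch, Willsky, Sastry and Castanon (1983)). So are effective Hamiltonians for games with complete information (Gaitsgory (1996), Alvarez, Bardi and Marchi (2007)). Mixing conditions are used for hidden stochastic games by Chatterjee, Lurie, Saona and Ziliotto (2026).

Two difficulties are specific to our setting. First, mixing times tend to infinity, so one cannot work with blocks of a fixed number of stages. We use a sequential form of rejection sampling to turn a strategy that reveals little into one that reveals nothing, with an error per stage that does not depend on the horizon. Second, one must show that the long-run nonrevealing values converge. We remove the nonrevelation constraint by an exact penalization, in which each player bets on the class of his opponent. The result is an ordinary game with one time scale fewer, so that an induction is possible.

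Section \ref{sec:model} contains the model and the theorem, and Section \ref{sec:ex} the examples. Nonrevealing games are studied in Section \ref{sec:nr}. Section \ref{sec:av} shows how to average out the fast transitions, and Section \ref{sec:proof} carries out the induction. A coupling estimate and a comparison principle are proved in the appendix.

\section{Model and main result}\label{sec:model}

\subsection{Model}

The sets of states $S^1,S^2$ and of actions $A,B$ are finite. A \emph{payoff function} is a map $f:S^1\times S^2\times A\times B\to\dR$, and $\|f\|$ is its sup norm. Probabilities are row vectors. We write $|\cdot|$ for the $\ell^1$ norm, the norm of a pair being the sum of the two norms.

A \emph{kernel} is a pair $P=(P^1,P^2)$, where $P^i(a,b)$ is a stochastic matrix on $S^i$ for each $(a,b)\in A\times B$. Convex combinations of kernels are taken componentwise. Given a kernel $P$ and $p=(p^1,p^2)\in\Delta(S^1)\times\Delta(S^2)$, play proceeds as follows. The initial states $s_0^1,s_0^2$ are independent, with laws $p^1,p^2$. In stage $k\geq0$, player $i$ is told $s^i_k$. Actions $a_k$ and $b_k$ are then chosen simultaneously and announced. Finally $s^1_{k+1}$ and $s^2_{k+1}$ are drawn independently, according to $P^i(a_k,b_k)(s^i_k,\cdot)$. Players have perfect recall and do not observe payoffs. Player 1 maximizes. We write $f_k:=f(s^1_k,s^2_k,a_k,b_k)$. The $\lambda$-discounted game with payoff function $f$ has payoff $\E\sum_{k\geq0}\lambda(1-\lambda)^kf_k$.

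Fix $J\geq1$, a kernel $Q_0$, and kernels $Q_{j,n}$ that converge to $Q_j$ as $n\to\infty$, for $1\leq j\leq J$. Define
\begin{equation}\label{eq:P}
P_{0,n}=Q_{0,n}:=Q_0,\qquad P_{j,n}:=(1-\ep_{j,n})P_{j-1,n}+\ep_{j,n}Q_{j,n}\quad(1\leq j\leq J).
\end{equation}
With the convention $\ep_{0,n}=1$, the numbers $\ep_{j,n}\in(0,1)$ are assumed to satisfy
\[
\ep_{j,n}/\ep_{j-1,n}\to0\quad(1\leq j\leq J),\qquad n\ep_{J,n}\to\kappa\in(0,\infty).
\]
Fix also a payoff function $g$ and a discount rate $r>0$. We denote by $\tilde v_n(p)$ the value of the $(1-e^{-r/n})$-discounted game with kernel $P_{J,n}$ and payoff function $g$. Stage $k$ takes place at time $k/n$. The kernel $Q_J$ thus acts at rate $\kappa$, while $Q_0,\dots,Q_{J-1}$ act at rates that tend to infinity.

For $i=1,2$ and $0\leq j<J$, we are given a partition $\calC^i_j$ of $S^i$, whose elements are called \emph{$j$-classes}. For $j\geq1$, each $j$-class is a union of $(j-1)$-classes. Let $\underline Q^i_j(s,s'):=\min_{a,b}Q^i_j(a,b)(s,s')$. We make two assumptions, for $i=1,2$ and $0\leq j<J$.
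\begin{description}
\item[A1] Every $j$-class is closed under $Q^i_{j,n}(a,b)$, for all $n,a,b$.
\item[A2] The matrix $\underline Q^i_0+\dots+\underline Q^i_j$ is irreducible on every $j$-class, and $\underline Q^i_0$ is aperiodic on every $0$-class.
\end{description}

For instance, let each state follow a continuous-time chain with generator $\sum_{j=1}^J\theta_{j,n}R^i_j(a,b)$, where $n\gg\theta_{1,n}\gg\dots\gg\theta_{J,n}=1$. Let $\kappa$ exceed all the exit rates of the generators $R^i_j(a,b)$. By uniformization, the transitions over a period $1/n$ have the form \eqref{eq:P}, with $Q^i_0=I$, $Q^i_j=I+R^i_j/\kappa$ and $\ep_{j,n}=1-e^{-\kappa\theta_{j,n}/n}$. The models of CRRV correspond to $J=1$. Taking singletons as $0$-classes, \textbf{A1} and \textbf{A2} then hold automatically.

\subsection{Nonrevealing values}\label{sec:nrdef}

Consider partitions $\calC^1,\calC^2$ of $S^1,S^2$, and a kernel $F$ under which all classes are closed. Set $\calD:=\Delta(\calC^1)\times\Delta(\calC^2)$.

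We call $t\geq1$ a \emph{merging time} of $F$ if the following holds for $i=1,2$. Let two copies of $s^i$ start in the same class and move independently according to $F^i(a_k,b_k)$. The actions are common to the two copies, and may depend in any way on the past and on extraneous randomization. Then the expected time at which the copies first meet is at most $t$.

\begin{lemma}\label{lem:merge}
Assume \textbf{A1} and \textbf{A2}, and let $0\leq j<J$. For large $n$, the kernel $P_{j,n}$ has a merging time $O(1/\ep_{j,n})$ with respect to the $j$-classes.
\end{lemma}

A \emph{profile} $\mu$ specifies a law $\mu^i_c\in\Delta(c)$ for each $i$ and $c\in\calC^i$. Together with $\pi\in\calD$, it determines the initial laws $p^i=\sum_c\pi^i_c\mu^i_c$. Let $\sigma$ be a strategy of player 1 and $\omega=(a_0,b_0,\dots,a_{k-1},b_{k-1})$ a public history. We denote by $X_c(\omega)$ the probability that $\sigma$ plays $a_0,\dots,a_{k-1}$ when $s_0^1$ has law $\mu^1_c$ and player 2 plays $b_0,\dots,b_{k-1}$. The strategy is \emph{nonrevealing} for $\mu$ if, for every $\omega$, the number $X_c(\omega)$ is the same for all $c\in\calC^1$. The definition for player 2 is symmetric. It does not involve $\pi$.

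In the $N$-stage game these are linear conditions on mixed strategies, and constant strategies satisfy them. By the minmax theorem, the game with payoff $\E\sum_{k<N}f_k$ in which both players must be nonrevealing has a value $V_N(\pi,\mu)$, and optimal strategies.

\begin{lemma}\label{lem:nr}
If $F$ has a merging time $t$, there is a function $U[F;f]$ on $\calD$ such that
\begin{equation}\label{eq:span}
\big|V_N(\pi,\mu)-N\,U[F;f](\pi)\big|\leq4\|f\|\,t\qquad\mbox{for all }N,\pi,\mu.
\end{equation}
It is positively homogeneous in $f$, and
\begin{equation}\label{eq:lip}
\big|U[F;f](\pi)-U[F;f'](\pi')\big|\leq\|f-f'\|+\|f\|\,|\pi-\pi'|.
\end{equation}
\end{lemma}

\subsection{Viscosity solutions}

Let $\rho>0$, and let $H:\calD\times\dR^{\calC^1}\times\dR^{\calC^2}\to\dR$ satisfy, for some constant $C$,
\begin{equation}\label{eq:H}
|H(\pi,\xi)-H(\pi',\xi')|\leq C|\xi-\xi'|+C(1+|\xi|)\,|\pi-\pi'|.
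\end{equation}
Let $T(\pi^i)$ be the space of vectors with zero sum that vanish outside the support of $\pi^i$. For a symmetric matrix $M$, let $\lambda_{\max}(\pi^i,M)$ and $\lambda_{\min}(\pi^i,M)$ be the extreme eigenvalues of the associated quadratic form on $T(\pi^i)$. They are set to $-\infty$ and $+\infty$ respectively when $T(\pi^i)=\{0\}$. The equation of CRRV is
\begin{equation}\label{eq:HJ}
\max\Big\{\min\big\{\rho w+H(\pi,Dw)\,;\,-\lambda_{\max}(\pi^1,D^2_{11}w)\big\}\,;\,-\lambda_{\min}(\pi^2,D^2_{22}w)\Big\}=0\quad\mbox{in }\calD.
\end{equation}

\begin{definition}\label{def:visc}
Let $w:\calD\to\dR$ be continuous, concave in $\pi^1$ and convex in $\pi^2$.

It is a \emph{subsolution} of \eqref{eq:HJ} if $\rho w(\pi)+H(\pi,D\phi(\pi))\leq0$ whenever $\phi$ is smooth, $w-\phi$ has a local maximum on $\calD$ at $\pi$, and $\lambda_{\max}(\pi^1,D^2_{11}\phi(\pi))<0$.

It is a \emph{supersolution} if $\rho w(\pi)+H(\pi,D\phi(\pi))\geq0$ whenever $\phi$ is smooth, $w-\phi$ has a local minimum on $\calD$ at $\pi$, and $\lambda_{\min}(\pi^2,D^2_{22}\phi(\pi))>0$.

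It is a \emph{solution} if it is both.
\end{definition}

This is the notion used by CRRV, except that we require concavity and convexity directly instead of expressing them through test functions. As in their paper, the conditions hold up to the boundary. The next statement is a version of their comparison principle. We give a short direct proof in the appendix.

\begin{proposition}\label{prop:comp}
Under \eqref{eq:H}, if $w$ is a subsolution and $w'$ a supersolution of \eqref{eq:HJ}, then $w\leq w'$.
\end{proposition}

\subsection{Results}

For $0\leq j<J$, set $\calD_j:=\Delta(\calC^1_j)\times\Delta(\calC^2_j)$. We write $[\,\cdot\,]_j$ for the law (or pair of laws) induced on the $j$-classes. The function $U[P_{j,n};f]$ is always taken with respect to the $j$-classes. A vector $\xi^i$ indexed by classes is viewed as a function on $S^i$ that is constant on each class. For a kernel $Q$ and $\xi=(\xi^1,\xi^2)$, define the payoff function
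\[
L_Q\xi\,(s^1,s^2,a,b):=\sum_{i=1,2}\ \sum_{s'\in S^i}Q^i(a,b)(s^i,s')\big(\xi^i(s')-\xi^i(s^i)\big).
\]

The first characterization below concerns the following case. We say that the game is \emph{one-sided with exogenous drift} if $S^2$ is a singleton and one of the following holds:
\begin{itemize}
\item[(a)] none of the kernels $Q_{j,n}$, $0\leq j\leq J$, depends on the actions;
\item[(b)] for $c'\in\calC^1_{J-1}$, the probability $Q^1_J(a,b)(s,c')$ depends neither on $(a,b)$ nor on the position of $s$ within its $(J-1)$-class.
\end{itemize}
Note that (b) allows the fast transitions to be controlled. For $c\in\calC^1_{J-1}$, let $m_c$ be the limit of the invariant law of $P^1_{J-1,n}$ on $c$ in case (a) (we will see that it exists), and any law on $c$ in case (b). Let $\bar R$ be the generator on $\calC^1_{J-1}$ with off-diagonal entries
\[
\bar R(c,c')=\kappa\sum_{s\in c}m_c(s)Q^1_J(s,c').
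\]
Let $\calS(\pi)$ be the set of c\`adl\`ag processes $(\pi_t)_{t\geq0}$ in $\Delta(\calC^1_{J-1})$, adapted to some filtration $(\mathcal F_t)$, such that $\E[\pi_0]=\pi$ and $\E[\pi_{t+h}\mid\mathcal F_t]=\pi_te^{h\bar R}$ for all $t,h\geq0$.

\begin{theorem}\label{th:main}
Assume \textbf{A1} and \textbf{A2}. For every $0\leq j<J$ and every payoff function $f$, the functions $U[P_{j,n};f]$ converge uniformly to a function $U_j[f]$. There is a function $v$ on $\calD_{J-1}$ such that
\[
\tilde v_n(p)\to v([p]_{J-1})\qquad\mbox{uniformly in }p,
\]
and the following statements hold.
\begin{description}
\item[P1] If the game is one-sided with exogenous drift, then
\[
v(\pi)=\max_{(\pi_t)\in\calS(\pi)}\E\Big[\int_0^\infty re^{-rt}\,U_{J-1}[g](\pi_t)\,dt\Big].
\]
\item[P2] In all cases, $v$ is the unique solution of \eqref{eq:HJ} on $\calD_{J-1}$, with $\rho=r$ and
\[
H(\pi,\xi)=-U_{J-1}\big[\,rg+\kappa L_{Q_J}\xi\,\big](\pi).
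\]
\item[P3] One has $U_0[f]=U[Q_0;f]$. For $1\leq j<J$ and $\bar\pi\in\calD_j$, set
\[
\psi(\pi):=\|f\|\Big(\big|[\pi^2]_j-\bar\pi^2\big|-\big|[\pi^1]_j-\bar\pi^1\big|\Big).
\]
For each $\rho>0$, equation \eqref{eq:HJ} on $\calD_{j-1}$ with
\[
H(\pi,\xi)=-U_{j-1}\big[\,\rho f+L_{Q_j}\xi\,\big](\pi)-\rho\psi(\pi)
\]
has a unique solution $w_\rho$, and $U_j[f](\bar\pi)=\lim_{\rho\to0}w_\rho(\pi)$ whenever $[\pi]_j=\bar\pi$.
\end{description}
\end{theorem}

In \textbf{P2}, the term $\kappa L_{Q_J}\xi$ is the expected gain from slow jumps, valued at the prices $\xi$. It depends on the fast states and on the actions. The players therefore steer the fast states with both the current payoff and the slow drift in mind. By \textbf{P3}, the limit is determined by $g,r,\kappa$ and $Q_0,\dots,Q_J$. The intermediate rates $\ep_{1,n},\dots,\ep_{J-1,n}$ matter only through their order.

Suppose that $J=1$ and $Q^i_0=I$. Nonrevealing actions are then independent of the states, so $U_0[f](\pi)$ is the value of the matrix game $\sum_{s^1,s^2}\pi^1_{s^1}\pi^2_{s^2}f(s^1,s^2,\cdot,\cdot)$. With one informed player and an uncontrolled chain, \textbf{P1} and \textbf{P2} reduce to Theorem 1 of CRRV. Their limit theorems for endogenous transitions and for two informed players are also instances of \textbf{P2}.

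Suppose instead that $J=1$ and $Q_{1,n}=Q_0$. The kernel is then fixed, $L_{Q_1}\xi=0$, and \eqref{eq:HJ} has no first-order term. One obtains the convergence of discounted values in the model of Gensbittel and Renault (2015) with recurrent aperiodic chains, now for jointly controlled chains that satisfy \textbf{A1} and \textbf{A2}.

\section{Examples}\label{sec:ex}

In both examples $S^2$ is a singleton.

\subsection{A fast controlled state hides the use of information}

The state is $(c,x)\in\{0,1\}^2$, and $A=B=\{0,1\}$. The payoff is $1$ if $c=x=b$, and $0$ otherwise. Take $J=1$. The kernel $Q_0$ keeps $c$ fixed and sets $x_{k+1}=x_k+a_k+z_k$ modulo 2, where the $z_k$ are independent Bernoulli variables with parameter $\delta\in(0,\frac12)$. The kernel $Q_1$ flips $c$. The $0$-classes are given by $c$, and \textbf{A1}, \textbf{A2} and (b) hold. Let $\pi$ be the probability that $c=1$.

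Under $Q_0$, let $x_0$ be uniform in each class and let player 1 play $a_k=x_k+c$ modulo 2. Then $a_0$ is uniform and $a_k=z_{k-1}$ for $k\geq1$, so the strategy is nonrevealing. In each stage $k\geq1$ one has $x_k=c$ with probability $1-\delta$, independently of $c$ and of the earlier actions. No strategy makes this event more likely, and player 2 can always name the less likely class. Hence
\[
U_0[g](\pi)=(1-\delta)\min(\pi,1-\pi).
\]
This function is concave. By Jensen's inequality, the deterministic process is optimal in \textbf{P1}, and
\[
v(\pi)=(1-\delta)\Big(\frac12-\frac{r}{r+2\kappa}\Big|\pi-\frac12\Big|\Big).
\]
If player 1 chose $x$ directly and publicly, we would have the example in Section 3.3 of CRRV, whose limit value is at most $\frac14$. Here $v(\frac12)$ is close to $\frac12$ when $\delta$ is small, although all actions are observed.

\subsection{Intermediate scales matter}

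Let $S^1=\mathbf Z/3\mathbf Z$, $J=2$ and $Q_0=Q_2=I$. The $0$-classes are singletons, and there is a single $1$-class. We compare two choices of $Q_1$: the matrix with all entries equal to $\frac13$, and the shift $s\mapsto s+1$. In both cases the state barely moves in one stage, and reaches the uniform law $m$ in a vanishing amount of time.

Let $x_\pm:=m\pm\frac16(0,1,-1)$ and $d(\pi):=\min(|\pi-x_+|,|\pi-x_-|)$. The construction in Section \ref{sec:P1} provides a finite game with $U_0[g]=-d$. Here $v=U_1[g]$ is a constant, and $\psi=0$. Applying \textbf{P3}, and then \textbf{P1} and \textbf{P2} with one time scale, we get
\[
v=-\lim_{\rho\to0}\ \min_{(\pi_t)\in\calS(m)}\E\int_0^\infty\rho e^{-\rho t}d(\pi_t)\,dt,
\]
where $\calS(m)$ is associated with the generator $R=Q_1-I$.

For the first choice of $Q_1$, the stationary process that switches between $x_+$ and $x_-$ at rate $\frac12$ belongs to $\calS(m)$. Thus $v=0$.

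For the shift, set $e(\pi):=\pi(0)-\frac13$. Then $e(x_\pm)=0$, while
\[
|e(x_\pm\exp R)|=\gamma:=\frac{\exp(-1)}{6}\sum_{k\geq0}\Big(\frac1{(3k+1)!}-\frac1{(3k+2)!}\Big)>0.
\]
Every process in $\calS(m)$ therefore satisfies
\[
\E\,d(\pi_{t+1})\geq\E|e(\pi_{t+1})|\geq\E|e(\pi_t\exp R)|\geq\gamma-\E\,d(\pi_t).
\]
It follows that $v\leq-\gamma/2$. An intermediate scale thus cannot be summarized by its invariant law.

\section{Nonrevealing games}\label{sec:nr}

We use the following standard observation throughout. For any kernel and any strategies, the probability of a finite play is the product of a factor that depends only on the history of player 1 and a factor that depends only on the history of player 2. Given the public history, the two private histories are therefore independent. In the setting of Section \ref{sec:nrdef}, the conditional probability that $s^1$ is in class $c$, given $\omega$, is
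\begin{equation}\label{eq:bayes}
\pi^1_cX_c(\omega)/X(\omega),\qquad\mbox{where }X:=\sum_{c}\pi^1_cX_c.
\end{equation}
In particular, the class of a nonrevealing player is independent of the public history, whatever his opponent does.

\subsection{Proof of Lemma \ref{lem:nr}}

Fix $\pi$. Let $\mu$ and $\mu'$ be two profiles that differ only for player 1, and let $\sigma'$ be optimal for $V_N(\pi,\mu')$. When the true profile is $\mu$, player 1 can proceed as follows. If his state is in class $c$, he draws a fictitious state with law $\mu'^1_c$. He moves it according to $F^1(a_k,b_k)$, independently of the true state until the two meet, and together with it afterwards. He applies $\sigma'$ to the fictitious state.

The fictitious state, the state of player 2 and the actions then have the same joint law as under $\mu'$ and $\sigma'$. The strategy is thus nonrevealing for $\mu$. The true and fictitious states differ in at most $t$ stages on average, so $V_N(\pi,\mu)\geq V_N(\pi,\mu')-2\|f\|t$. We may exchange $\mu$ and $\mu'$, and argue in the same way for player 2. Setting $\underline V_N:=\inf_\mu V_N(\pi,\mu)$ and $\overline V_N:=\sup_\mu V_N(\pi,\mu)$, we obtain
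\begin{equation}\label{eq:osc}
\overline V_N-\underline V_N\leq4\|f\|t.
\end{equation}

Next, let $\tau$ be a nonrevealing strategy of player 2 in the game with $N+N'$ stages. We construct a reply. Player 1 first plays optimally for $V_N(\pi,\mu)$. Consider a public history $\omega$ of length $N$ with positive probability. Given $\omega$, the classes still have laws $\pi^1,\pi^2$. The laws of the current states given $\omega$ and the classes form a profile $\mu(\omega)$. Averaging over the past states of player 2, given $\omega$ and his current state, turns the continuation of $\tau$ into a mixed strategy of the $N'$-stage game. This strategy is nonrevealing for $\mu(\omega)$, since its weights are ratios of weights of $\tau$.

After $\omega$, player 1 plays optimally for $V_{N'}(\pi,\mu(\omega))$. After histories with probability zero, he plays a constant action. The resulting strategy is nonrevealing, and yields at least $\underline V_N+\underline V_{N'}$ against $\tau$.

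Hence $(\underline V_N)$ is superadditive. By symmetry, $(\overline V_N)$ is subadditive. By Fekete's lemma and \eqref{eq:osc}, the sequences $\underline V_N/N$ and $\overline V_N/N$ have a common limit $U$, and $\underline V_N\leq NU\leq\overline V_N$. This proves \eqref{eq:span}. The sets of nonrevealing strategies depend neither on $f$ nor on $\pi$, which gives homogeneity and \eqref{eq:lip}.\qed

\subsection{Strategies that reveal little}

The next lemma shows that an optimal nonrevealing strategy remains good against an opponent who discloses little about his class. The error per stage does not depend on $N$ or on $F$.

\begin{lemma}\label{lem:robust}
Let $\tau$ be optimal for player 2 in $V_N(\pi,\mu)$, and let $\sigma$ be any strategy of player 1. Let $\pi^1(k)$ be the law of the class of $s^1$ given the actions of the first $k$ stages, under $(\sigma,\tau)$. Let $\underline\pi$ be the smallest positive coordinate of $\pi^1$. For every $\eta>0$,
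\[
\E_{\sigma,\tau}\Big[\frac1N\sum_{k<N}f_k\Big]\leq\frac{V_N(\pi,\mu)}N+2\|f\|\Big(\eta+\frac{\E_{\sigma,\tau}|\pi^1(N)-\pi^1|}{\eta\,\underline\pi}\Big).
\]
\end{lemma}

\begin{proof}
Let $X_c$ and $X$ be the weights of $\sigma$, as in \eqref{eq:bayes}. Call $\omega$ \emph{good} if $X_c(\omega')\leq(1+\eta)X(\omega')$ for every initial segment $\omega'$ of $\omega$ (including $\omega$) and every $c$ with $\pi^1_c>0$. Set
\[
Z_c(\omega):=\frac{X_c(\omega)}{1+\eta}\quad\mbox{if $\omega$ is good and $\pi^1_c>0$},\qquad Z_c(\omega):=0\quad\mbox{otherwise}.
\]
Then $0\leq Z_c\leq X$. Neither the weights nor goodness depend on the last action of player 2, which we omit from the notation.

We define a strategy $\hat\sigma$ with two modes. When his class is $c$, player 1 starts in the first mode with probability $Z_c(\emptyset)$, and in the second mode otherwise.
\begin{itemize}
\item In the first mode, after $\omega$, he draws an action $a$ according to $\sigma$. He plays it if $(\omega,a)$ is good. Otherwise he discards it and switches to the second mode, at once and forever.
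\item In the second mode, after $\omega$, he plays $a$ with a probability proportional to $(X-Z_c)(\omega,a)$. If all these numbers vanish, he plays arbitrarily.
\end{itemize}

Given class $c$, the weight of producing $\omega$ while staying in the first mode is $Z_c(\omega)$. We claim that the total weight of $\omega$ is $X(\omega)$. This is true for the empty history. If it is true for $\omega$, then the weight of producing $\omega$ and choosing the next action in the second mode is
\[
X(\omega)-\sum_aZ_c(\omega,a)=\sum_a(X-Z_c)(\omega,a).
\]
The second mode thus contributes exactly $(X-Z_c)(\omega,a)$ to the weight of $(\omega,a)$, and the claim follows. In particular $\hat\sigma$ is nonrevealing, so $\E_{\hat\sigma,\tau}\sum_{k<N}f_k\leq V_N(\pi,\mu)$.

The plays under $(\sigma,\tau)$ and $(\hat\sigma,\tau)$ can be coupled so that they agree, unless $\hat\sigma$ starts in the second mode or the first play reaches a history that is not good. The former event has probability at most $\eta$. By \eqref{eq:bayes}, the latter requires that $\pi^1_c(k)-\pi^1_c>\eta\underline\pi$ for some $c$ and some $k\leq N$. Since $(\pi^1(k))_k$ is a martingale, Doob's inequality bounds its probability by $\E|\pi^1(N)-\pi^1|/(\eta\underline\pi)$.
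\end{proof}

\section{Averaging the fast transitions}\label{sec:av}

In this section the partitions $\calC^1,\calC^2$ are fixed, and $[p]\in\calD$ denotes the laws induced on the classes. We consider a sequence of games with stage duration $d_n\to0$.

\begin{proposition}\label{prop:av}
Let $F_n$ be kernels under which the classes are closed, with merging times $t_n$ such that $t_nd_n\to0$. Let $Q_n\to Q$ be arbitrary kernels. Let $\lambda_n\in(0,1)$ and $\ep_n\in[0,1)$ satisfy $\lambda_n/d_n\to\rho\in(0,\infty)$ and $\ep_n/d_n\to\beta\in[0,\infty)$. Assume that
\[
H(\pi,\xi):=-\lim_nU[F_n;\rho g+\beta L_Q\xi](\pi)
\]
exists for all $\pi,\xi$. Let $v_n$ be the value of the $\lambda_n$-discounted game with payoff function $g$ and kernel $(1-\ep_n)F_n+\ep_nQ_n$.

Then \eqref{eq:HJ} has a unique solution $w$, and $v_n(p)\to w([p])$ uniformly in $p$.
\end{proposition}

By \eqref{eq:lip}, $H$ satisfies \eqref{eq:H}. Each player knows his own initial state, so $v_n$ is concave in $p^1$ and convex in $p^2$. It is also bounded by $\|g\|$ and $\|g\|$-Lipschitz. By Ascoli's theorem and Proposition \ref{prop:comp}, it suffices to show that every uniform accumulation point of $(v_n)$ has the form $w([p])$, with $w$ a solution. We thus assume that $(v_n)$ converges uniformly.

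We represent each transition of each chain by first tossing an independent coin. With probability $\ep_n$ the transition is \emph{slow} and uses $Q_n$. Otherwise it uses $F_n$. A player can draw the coins of his own chain from their conditional law given the transitions he observes. We may therefore assume that he sees them after each transition.

\subsection{Step 1: the limit depends only on the classes}

Let $p$ and $p'$ differ only for player 1, with $[p]=[p']$. Starting from $p$, player 1 can draw a fictitious state with law $p'^1$ in the class of his true state. He couples the two as in the proof of Lemma \ref{lem:nr}, now with the kernel $(1-\ep_n)F_n+\ep_nQ_n$, and plays optimally for $p'$.

Let $m=\lceil\sqrt{t_n/d_n}\,\rceil$. With probability at least $1-2m\ep_n$, neither copy makes a slow transition before stage $m$. Given this event, Markov's inequality shows that they have met by stage $m$ with probability at least $1-t_n/m$. Hence
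\[
v_n(p)\geq v_n(p')-2\|g\|\big(m\lambda_n+2m\ep_n+t_n/m\big),
\]
and the error tends to 0. The same argument applies to player 2. The limit of $v_n(p)$ is therefore of the form $w([p])$, where $w$ is continuous, concave in $\pi^1$ and convex in $\pi^2$.

\subsection{Step 2: a quadratic bound}

The assumptions are symmetric in the two players, so we only prove that $w$ is a subsolution. Let $w-\phi$ have a local maximum at $\bar\pi$, with $\lambda_{\max}(\bar\pi^1,D^2_{11}\phi(\bar\pi))<0$.

We may assume that $D^2_{11}\phi(\bar\pi)$ is negative definite on the whole space of vectors with zero sum. To see this, add to $\phi$ the function
\[
\sum_{c\,:\,\bar\pi^1_c=0}\big(\alpha\pi^1_c-M(\pi^1_c)^2\big),\qquad\alpha>0.
\]
It vanishes at $\bar\pi$ and is nonnegative nearby in $\calD$, so the local maximum is preserved. For $M$ large, the new Hessian has the required property. The gradient changes by $O(\alpha)$, and $H$ is continuous, so one can let $\alpha\to0$ at the end.

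Set $\xi:=D\phi(\bar\pi)$. By Taylor's formula and Young's inequality, there are $\delta,C>0$ such that, for $\pi$ near $\bar\pi$,
\begin{equation}\label{eq:quad}
w(\pi)\leq w(\bar\pi)+\langle\xi,\pi-\bar\pi\rangle-\delta|\pi^1-\bar\pi^1|^2+C|\pi^2-\bar\pi^2|^2.
\end{equation}
After reducing $\delta$, this holds for \emph{every} $\pi^1$ and every $\pi^2$ near $\bar\pi^2$. Indeed, when $\pi^2=\bar\pi^2$, concavity along segments issued from $\bar\pi^1$ extends \eqref{eq:quad} to every $\pi^1$, with a smaller $\delta$. Halve $\delta$ once more. The inequality is then strict, with a uniform margin, for $\pi^1$ outside any given neighborhood of $\bar\pi^1$. By uniform continuity it remains valid there when $\pi^2$ is close to $\bar\pi^2$.

\subsection{Step 3: the subsolution inequality}

Set $f:=\rho g+\beta L_Q\xi$. Fix a profile $\mu$, and let $p$ be given by $(\bar\pi,\mu)$. Fix a small $h>0$ and set $N:=\lfloor h/d_n\rfloor$. Below, the constants in $O(\cdot)$ depend neither on $h$ nor on $n$, and $o(1)$ tends to $0$ as $n\to\infty$ for fixed $h$. We call \emph{frozen game} the $N$-stage game with kernel $F_n$ and payoff function $f$.

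Let $\sigma$ be optimal for $v_n(p)$. Let $\hat\tau$ be optimal for player 2 in the nonrevealing version of the frozen game at $(\bar\pi,\mu)$. In the true game, player 2 applies $\hat\tau$ to a fictitious state $\hat s^2$. This state equals $s^2$ as long as $s^2$ has made no slow transition. From the first slow transition on, it is moved independently according to $F^2_n$. We call this strategy $\tau$. Expectations refer to $(\sigma,\tau)$ in the true game.

Let $p(N)$ be the pair of laws of $s^1_N,s^2_N$ given the actions of the first $N$ stages, and let $\Delta^i:=[p^i(N)]-\bar\pi^i$. Given these actions, the two private histories are independent, and the continuation of $\sigma$ induces a mixed strategy in the game starting from $p(N)$. Player 2 can switch to a best reply to it. Since $\sigma$ is optimal,
\begin{equation}\label{eq:dp}
v_n(p)\leq\E\Big[\sum_{k<N}\lambda_n(1-\lambda_n)^kg_k+(1-\lambda_n)^Nv_n(p(N))\Big].
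\end{equation}

We need two facts on $\Delta=(\Delta^1,\Delta^2)$. First, $\hat s^2$ moves according to $F^2_n$ whatever the coins of player 2, so these coins are independent of $\hat s^2$ and of all the actions. Given the actions, we thus have $s^2_N=\hat s^2_N$ with probability at least $1-N\ep_n$. Moreover the class of $\hat s^2_N$ has conditional law $\bar\pi^2$, because $\hat\tau$ is nonrevealing. Hence, almost surely,
\begin{equation}\label{eq:D2}
|\Delta^2|\leq2N\ep_n=O(h)+o(1).
\end{equation}
Second, since $F_n$ preserves the classes,
\begin{equation}\label{eq:drift}
\E\langle\xi,\Delta\rangle=\sum_{i=1,2}\E\big[\xi^i(s^i_N)-\xi^i(s^i_0)\big]=\ep_n\sum_{k<N}\E\big[(L_{Q_n}\xi)_k\big].
\end{equation}

By \eqref{eq:D2}, inequality \eqref{eq:quad} applies to $[p(N)]$ when $h$ is small and $n$ is large. We insert it in \eqref{eq:dp} and use \eqref{eq:drift}. Since $N\lambda_n\to\rho h$ and $N\ep_n\to\beta h$, we get
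\begin{equation}\label{eq:key}
\rho h\,w(\bar\pi)+\frac\delta2\,\E|\Delta^1|^2\leq h\,\E\Big[\frac1N\sum_{k<N}f_k\Big]+O(h^2)+o(1).
\end{equation}
As $f$ and $w$ are bounded, this implies
\begin{equation}\label{eq:leak}
\E|\Delta^1|=\sum_{\omega,c}\big|\prob(\omega,\,s^1_N\in c)-\bar\pi^1_c\,\prob(\omega)\big|=O(\sqrt h)+o(1),
\end{equation}
where $\omega$ ranges over the public histories of length $N$.

Conditionally on the absence of slow transitions, the play up to $(s^1_N,s^2_N)$ has the law induced by $(\sigma,\hat\tau)$ in the frozen game. The true and frozen laws are thus at total variation distance at most $2N\ep_n$. Passing from one to the other changes the average payoff and the sum in \eqref{eq:leak} by $O(h)+o(1)$. We apply Lemma \ref{lem:robust} to the frozen game with $\eta=h^{1/4}$, and then \eqref{eq:span}:
\[
\E\Big[\frac1N\sum_{k<N}f_k\Big]\leq U[F_n;f](\bar\pi)+\frac{4\|f\|t_n}N+O(h^{1/4})+o(1).
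\]
Since $t_n/N\to0$, letting $n\to\infty$ in \eqref{eq:key} gives $\rho w(\bar\pi)+H(\bar\pi,\xi)\leq O(h^{1/4})$. Letting $h\to0$ completes the proof of Proposition \ref{prop:av}.\qed

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Step 1: convergence of the nonrevealing values, and P3}

We argue by induction on $j$. For $j=0$ there is nothing to prove, since $P_{0,n}=Q_0$. Let $1\leq j<J$, and assume that $U_{j-1}[f]$ exists for every $f$. Fix $f$ and $\bar\pi\in\calD_j$, and set $K:=\|f\|$.

We enlarge the action sets by bets. In each stage, player 2 also chooses $z^1\in\{-1,1\}^{\calC^1_j}$, and player 1 also chooses $z^2\in\{-1,1\}^{\calC^2_j}$. Bets affect neither the transitions nor the merging times. They pay
\[
\chi:=K\sum_{i=1,2}\big(z^i(s^i)-\langle z^i,\bar\pi^i\rangle\big).
\]
Let $l\in\{j-1,j\}$, let $f'$ be a payoff function of the original game, and let $\rho>0$. We claim that
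\begin{equation}\label{eq:bets}
U[P_{l,n};f'+\rho\chi]=U[P_{l,n};f']+\rho\psi\qquad\mbox{on }\calD_l.
\end{equation}
Indeed, let player 1 ignore the bets and play an optimal nonrevealing strategy of the $N$-stage game with payoff function $f'$. Let him also repeat a bet $z^2$ such that $\langle z^2,[\pi^2]_j-\bar\pi^2\rangle=|[\pi^2]_j-\bar\pi^2|$. Against this constant bet, any nonrevealing strategy of player 2 induces a nonrevealing strategy of the original game. Furthermore, the bets of player 2 are independent of the class of $s^1$. The expectation of $\chi$ is therefore at least $\psi(\pi)$ in every stage. This proves one inequality in \eqref{eq:bets}, and the other is symmetric.

Fix $\pi\in\calD_{j-1}$ with $[\pi]_j=\bar\pi$, and $p$ with $[p]_{j-1}=\pi$. Let $W_{n,\rho}$ be the value at $p$ of the $\rho\ep_{j,n}$-discounted game with kernel $P_{j,n}$ and payoff function $f+\chi$. In this game strategies are unrestricted. We apply Proposition \ref{prop:av} to it in two ways.

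\medskip
\emph{With the $(j-1)$-classes.} Fix $\rho$. Take $F_n=P_{j-1,n}$, $Q_n=Q_{j,n}$ and $d_n=\ep_n=\ep_{j,n}$. By Lemma \ref{lem:merge}, $t_nd_n=O(\ep_{j,n}/\ep_{j-1,n})\to0$. By \eqref{eq:bets} and the induction hypothesis, the limit Hamiltonian exists and is the one in \textbf{P3}. Hence $w_\rho$ exists, is unique, and
\begin{equation}\label{eq:first}
\lim_nW_{n,\rho}=w_\rho(\pi).
\end{equation}

\emph{With the $j$-classes.} By \eqref{eq:lip}, the functions $U[P_{j,n};f]$ are bounded by $K$ and $K$-Lipschitz. Let $u$ be their uniform limit along some subsequence, and let $\rho_m\to0$ be any positive sequence. By \eqref{eq:first}, we can pick $n_m\to\infty$ in that subsequence such that
\[
|W_{n_m,\rho_m}-w_{\rho_m}(\pi)|\leq1/m.
\]
We apply Proposition \ref{prop:av} to the sequence indexed by $m$, with fast kernel $P_{j,n_m}$, no slow transitions, and $d_m=\lambda_m=\rho_m\ep_{j,n_m}$. This is allowed, since $t_md_m=O(\rho_m)\to0$ by Lemma \ref{lem:merge}. By \eqref{eq:bets}, $W_{n_m,\rho_m}\to w(\bar\pi)$, where $w$ solves \eqref{eq:HJ} on $\calD_j$ with discount rate $1$ and $H=-(u+\psi)$.

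Since $u$ is $K$-Lipschitz, for all $\pi'\in\calD_j$,
\[
u(\bar\pi)-2K|\pi'^1-\bar\pi^1|\ \leq\ (u+\psi)(\pi')\ \leq\ u(\bar\pi)+2K|\pi'^2-\bar\pi^2|.
\]
Both bounds are concave in the first variable and convex in the second. By Definition \ref{def:visc}, the left-hand side is thus a subsolution and the right-hand side a supersolution. Proposition \ref{prop:comp} gives $w(\bar\pi)=u(\bar\pi)$.

\medskip
We have shown that $w_{\rho_m}(\pi)\to u(\bar\pi)$ for every sequence $\rho_m\to0$ and every accumulation point $u$. Hence $\lim_{\rho\to0}w_\rho(\pi)$ exists, and all accumulation points take this value at $\bar\pi$. Since $\bar\pi$ is arbitrary, $U[P_{j,n};f]$ converges uniformly and \textbf{P3} holds.

\subsection{Step 2: convergence of the value, and P2}

Apply Proposition \ref{prop:av} with the $(J-1)$-classes and
\[
F_n=P_{J-1,n},\quad Q_n=Q_{J,n},\quad d_n=1/n,\quad\ep_n=\ep_{J,n},\quad\lambda_n=1-e^{-r/n}.
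\]
Here $\rho=r$ and $\beta=\kappa$. Lemma \ref{lem:merge} gives $t_nd_n=O(\ep_{J,n}/\ep_{J-1,n})\to0$, and the limit Hamiltonian exists by Step 1. This proves the convergence of $\tilde v_n$, together with \textbf{P2}.

\subsection{Step 3: P1}\label{sec:P1}

Write $\calC=\calC^1_{J-1}$ and $u=U_{J-1}[g]$. In case (a), let $m_{c,n}$ be the invariant law of $P^1_{J-1,n}$ on $c$, which is unique for large $n$ by \textbf{A2}. Take these laws as the profile. If $\varphi$ is a function of the state alone, its expectation depends neither on the stage nor on the strategies. Hence
\[
U[P_{J-1,n};f+\varphi](\pi)=U[P_{J-1,n};f](\pi)+\sum_c\pi_c\langle m_{c,n},\varphi\rangle.
\]
With $f=0$, Step 1 shows that $m_{c,n}$ converges. In case (b), the same identity holds for functions $\varphi$ that are constant on classes, with $m_c$ in place of $m_{c,n}$. In both cases we may take $\varphi=\kappa L_{Q_J}\xi$, and the Hamiltonian in \textbf{P2} becomes
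\begin{equation}\label{eq:linear}
H(\pi,\xi)=-ru(\pi)-\langle\pi\bar R,\xi\rangle.
\end{equation}

For a continuous function $u'$ on $\Delta(\calC)$, set
\[
\Phi[u'](\pi):=\sup_{(\pi_t)\in\calS(\pi)}\E\int_0^\infty re^{-rt}u'(\pi_t)\,dt.
\]
We use two facts from CRRV.
\begin{itemize}
\item The supremum is attained. This is the compactness argument of their Section 4.3, based on Meyer and Zheng (1984), which uses only the continuity of $u'$.
\item Consider a finite game with one informed player, state space $\calC$ and transition matrix $e^{\bar R/n}$. If $u'(\pi)$ is the value of its average one-shot game at $\pi$, then its $(1-e^{-r/n})$-discounted value converges to $\Phi[u']$. This is assertion \textbf{P1} of their Theorem 1.
\end{itemize}

Let $E$ be a finite subset of $\Delta(\calC)$. Consider the game in which player 1 chooses $x\in E$, player 2 chooses a family $(z_y)_{y\in E}$ of elements of $\{-1,1\}^{\calC}$, and the payoff in state $c$ is
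\[
u(x)+\|g\|\big(z_x(c)-\langle z_x,x\rangle\big).
\]
Its average game at $\pi$ has value $u_E(\pi)=\max_{x\in E}\big(u(x)-\|g\|\,|\pi-x|\big)$. By the second fact, and by \textbf{P2} applied to this game, $\Phi[u_E]$ solves \eqref{eq:HJ} with the Hamiltonian \eqref{eq:linear} in which $u_E$ replaces $u$.

The functions $\Phi[u_E]\mp\|u-u_E\|_\infty$ are then a subsolution and a supersolution for \eqref{eq:linear}. By Proposition \ref{prop:comp}, $\|v-\Phi[u_E]\|_\infty\leq\|u-u_E\|_\infty$. Clearly also $\|\Phi[u]-\Phi[u_E]\|_\infty\leq\|u-u_E\|_\infty$. Since $u$ is $\|g\|$-Lipschitz, $u_E$ converges uniformly to $u$ as the mesh of $E$ vanishes. Therefore $v=\Phi[u]$.\qed

\appendix
\section{Technical results}

\subsection{Proof of Lemma \ref{lem:merge}}

We fix a player and drop his index. Write $s\sim_js'$ if $s$ and $s'$ are in the same $j$-class. Consider two copies that move independently under $P_{j,n}$, even after they meet, with common actions chosen as in the definition of a merging time. We prove the following claim by induction on $j$.

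\medskip
\noindent\emph{There are $\delta_j>0$ and integers $m_{j,n}=O(1/\ep_{j,n})$ with the following property. For large $n$, if $s\sim_js'$, $\hat s\sim_j\hat s'$ and $m\geq m_{j,n}$, the pair started at $(s,\hat s)$ is at $(s',\hat s')$ in stage $m$ with probability at least $\delta_j$.}

\medskip
Since the classes are closed, it suffices to treat $m=m_{j,n}$: for larger $m$, condition on the past up to stage $m-m_{j,n}$.

For $j=0$, \textbf{A2} provides $m_0$ such that $\underline Q_0^{m_0}$ is positive on each $0$-class. The probability in question is at least $\underline Q_0^{m_0}(s,s')\,\underline Q_0^{m_0}(\hat s,\hat s')$.

Let $j\geq1$ and $m_{j,n}:=\lceil1/\ep_{j,n}\rceil$. Give each copy its own clock, which rings independently in each stage with probability $\ep_{j,n}$. A copy uses $Q_{j,n}$ when its clock rings, and $P_{j-1,n}$ otherwise. By \textbf{A1} and \textbf{A2}, there are $k\leq|S|$ pairs $(x_l,y_l)$ with $\underline Q_j(x_l,y_l)>0$ and
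\[
s\sim_{j-1}x_1,\qquad y_l\sim_{j-1}x_{l+1}\quad(l<k),\qquad y_k\sim_{j-1}s'.
\]
We take $k=0$ if $s\sim_{j-1}s'$. In the same way, $\hat k$ pairs lead from $\hat s$ to $\hat s'$.

Consider the event that the clocks ring exactly $k$ and $\hat k$ times before stage $m_{j,n}$, and that the ringing times, $0$ and $m_{j,n}$ are pairwise more than $m_{j-1,n}$ apart. Since $m_{j-1,n}\ep_{j,n}\to0$, its probability tends to $e^{-2}/(k!\,\hat k!)$.

Condition on a realization of the clocks in this event, and apply the induction hypothesis on each interval without rings. With probability at least $\delta_{j-1}$, the copy whose clock rings next is at the required state $x_l$ when it does. For large $n$, it then moves to $y_l$ with probability at least $\underline Q_j(x_l,y_l)/2$, while the other copy stays in its $(j-1)$-class. On the last interval, the pair reaches $(s',\hat s')$ with probability at least $\delta_{j-1}$. Multiplying these finitely many bounds proves the claim.

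If $s\sim_j\hat s$, we may take $s'=\hat s'$. The copies then meet with conditional probability at least $\delta_j$ in each period of $m_{j,n}$ stages. Thus $m_{j,n}/\delta_j$ is a merging time.\qed

\subsection{Proof of the comparison principle}

We double the variables, as in Crandall, Ishii and Lions (1992). We also push two of them into the interior of their simplices, in the spirit of Soner (1986). Concavity and convexity then provide the required test functions directly.

In this proof $|\cdot|$ is the Euclidean norm, and we write $(x,y)$ for $(\pi^1,\pi^2)$. For small $\alpha>0$, let $\Theta x:=(1-\alpha)x+\alpha e$, where $e$ is the uniform law in the relevant simplex. Let $(\bar x,\bar y,\bar x',\bar y')$ maximize over $\calD\times\calD$ the function
\[
\Psi(x,y,x',y'):=w(x,y)-w'(x',y')-\frac{|x'-\Theta x|^2+|y-\Theta y'|^2}{2\alpha^4}+\alpha\big(|x|^2+|y'|^2\big).
\]
Comparing with the point $(x,\Theta y,\Theta x,y)$, we find that for all $(x,y)\in\calD$,
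\begin{equation}\label{eq:cmp}
w(x,\Theta y)-w'(\Theta x,y)\leq w(\bar x,\bar y)-w'(\bar x',\bar y')+2\alpha.
\end{equation}
The same comparison shows that $|\bar x'-\Theta\bar x|$ and $|\bar y-\Theta\bar y'|$ are $O(\alpha^2)$. Hence $|\bar x-\bar x'|+|\bar y-\bar y'|=O(\alpha)$. Moreover there is $c>0$ such that, for small $\alpha$, all coordinates of $\bar x'$ and $\bar y$ are at least $c\alpha$.

Set $\zeta^1:=(\Theta\bar x-\bar x')/\alpha^4$ and $\zeta^2:=(\bar y-\Theta\bar y')/\alpha^4$. Both vectors have zero sum. At the relatively interior point $\bar x'$, the concave function $w'(\cdot,\bar y')$ is touched from below by a smooth function with gradient $\zeta^1$. So $\zeta^1$ is a supergradient there. Likewise, $\zeta^2$ is a subgradient of $w(\bar x,\cdot)$ at $\bar y$. That is,
\begin{equation}\label{eq:supergrad}
w'(x',\bar y')\leq w'(\bar x',\bar y')+\langle\zeta^1,x'-\bar x'\rangle,\qquad
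w(\bar x,y)\geq w(\bar x,\bar y)+\langle\zeta^2,y-\bar y\rangle.
\end{equation}
If $\zeta^1\neq0$, take $x'=\bar x'-c\alpha\zeta^1/|\zeta^1|$ in the first inequality. The uniform continuity of $w'$ shows that $\alpha|\zeta^1|\to0$ as $\alpha\to0$. In the same way, $\alpha|\zeta^2|\to0$.

For $x$ near $\bar x$, the point $x'=\bar x'+(1-\alpha)(x-\bar x)$ belongs to the simplex, and $x'-\Theta x=\bar x'-\Theta\bar x$. Evaluating $\Psi$ at $(x,y,x',\bar y')$ and using \eqref{eq:supergrad}, we see that $w-\phi$ has a local maximum at $(\bar x,\bar y)$, where
\[
\phi(x,y):=(1-\alpha)\langle\zeta^1,x\rangle-\alpha|x|^2+\frac{|y-\Theta\bar y'|^2}{2\alpha^4}.
\]
Since $D^2_{11}\phi=-2\alpha I$, the subsolution property gives
\[
\rho w(\bar x,\bar y)+H\big((\bar x,\bar y),\,((1-\alpha)\zeta^1-2\alpha\bar x,\ \zeta^2)\big)\leq0.
\]
Symmetrically, take $x=\bar x$ and $y=\bar y+(1-\alpha)(y'-\bar y')$. Then $w'-\phi'$ has a local minimum at $(\bar x',\bar y')$, where
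\[
\phi'(x',y'):=(1-\alpha)\langle\zeta^2,y'\rangle+\alpha|y'|^2-\frac{|x'-\Theta\bar x|^2}{2\alpha^4}.
\]
The supersolution property gives
\[
\rho w'(\bar x',\bar y')+H\big((\bar x',\bar y'),\,(\zeta^1,\ (1-\alpha)\zeta^2+2\alpha\bar y')\big)\geq0.
\]
Subtracting and using \eqref{eq:H}, we get, for some constant $C'$,
\[
\rho\big(w(\bar x,\bar y)-w'(\bar x',\bar y')\big)\leq C'\alpha\big(1+|\zeta^1|+|\zeta^2|\big).
\]
The right-hand side tends to $0$ with $\alpha$. Letting $\alpha\to0$ in \eqref{eq:cmp} yields $w\leq w'$.\qed

\end{document}
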